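\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hy}{\tilde{y}}
\newcommand{\Sg}{S_i^{good}}
\newcommand{\Sb}{S_i^{bad}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}

\title{A Short Proof of the Expansion Bounds for\\ Weak-to-Strong Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student trained on the labels of a weak teacher can end up more accurate than the teacher, and can classify inputs that the teacher never labels.
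Lang, Sontag, and Vijayaraghavan explained both effects with error bounds based on \emph{expansion}.
We give a short, self-contained proof of these bounds, for any number of classes and for students that are only robust on average.
It rests on two observations.
A decision region of the student is itself a feasible set in the minimization that defines robust expansion.
And a single linear inequality shows both that the relevant set is large enough to expand and that many pseudolabels are corrected.
The argument also removes the additive non-robustness term from the main pseudolabel correction theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In weak supervision, the training labels come from a cheap teacher, such as a keyword rule or a small language model, that is wrong on some inputs and silent on others.
A rule that marks an email as spam when it contains the word ``prize'' has both defects.
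A student trained on such labels can nevertheless show
(a) \emph{pseudolabel correction}, in which it beats the teacher where the teacher gives a label, and
(b) \emph{coverage expansion}, in which it is accurate where the teacher abstains.

The main result of Lang, Sontag, and Vijayaraghavan \citep{lsv} (LSV below) is a pair of error bounds, one for each effect.
These are their Theorems 4.1 and 4.2, extended to average-case robustness in their Theorem 4.3 and proved in sharper form as their Theorems B.1 and B.2.
The original proof classifies the edges of a neighborhood graph as good or bad and studies the points reachable along good edges.
For pseudolabel correction it then uses three more lemmas, one of them twice, to reach an inequality that can be solved for the true error.

In this work, we prove these bounds from one short lemma and a few lines of arithmetic.
Here is the argument for pseudolabel correction.
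Among the covered points of one class, let $\alpha$ be the teacher's error, let $\eps$ be the probability that the student disagrees with the teacher, and let $\delta$ be the probability that it disagrees or is not robust.
Let $b$ be the fraction of the teacher's mistakes that the student corrects.
Let $v$ be the fraction of the remaining points at which the student is correct and robust.
Counting gives
\[
\text{true error}\le \eps+\alpha-2\alpha b
\qquad\text{and}\qquad
(1-\alpha)v-\alpha b\ge 1-\alpha-\delta .
\]
The second inequality makes $v$ large enough for expansion to apply, and expansion gives $b\ge cv$.
Substituting this into the same inequality gives $b\ge c(1-\alpha-\delta)/(1-\alpha-c\alpha)$, and the first inequality finishes the proof.

Section \ref{sec:bounds} states the bounds, and Appendix \ref{apdx:proofs} contains the complete proof, which uses no outside result.
Appendix \ref{apdx:compare} recovers the other expansion-based error bounds of LSV with their constants.

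Finally, we read the statements of LSV with the conventions that their proofs use.
Denominators are positive, and an expansion constant is at most $1$ where their proof invokes this.
Appendix \ref{apdx:ranges} shows that the statements are false if these conventions are dropped.

\section{Related Work}
\label{sec:related}
\citet{blum} analyzed co-training with conditionally independent views, and \citet{balcan} replaced independence by expansion.
\citet{wei} and \citet{cai} combined expansion with adversarial robustness to study self-training and distribution shift.
LSV \citep{lsv} brought this approach to weak supervision and handled average-case robustness through robust expansion, a notion from the study of random walks and graph partitioning \citep{kannan,kwok}.

The definitions, the bounds, and the choice of which sets must expand are all due to LSV, and we keep some of their steps.
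Lemma \ref{lem:region} is the averaging argument of their Lemma B.2, applied to a decision region in place of a good-edge neighborhood.
Inequality \eqref{eq:weak} is the count in their Lemma B.5.
Our coverage proof reaches the same linear inequality as theirs by a shorter route.
The larger simplification is in pseudolabel correction, where we solve for the corrected fraction $b$.
This removes their passage from conditional to global probabilities (Lemma B.4), the auxiliary constant $c'$ that it introduces, and their separate proof that the expanding set is large (Lemma B.3).

Later works adapt the LSV bounds to other settings.
\citet{shin} treat expansion from ``overlap'' points to ``hard'' points and import the good-edge lemma.
Their Theorem 4.1 already has the shape of \eqref{eq:true}, a triangle inequality minus twice a corrected mass, with the student's error on correctly pseudolabeled points left on the right-hand side.
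\citet[Theorem 3.4]{chan} give a version of LSV's Theorem B.1 with soft reliability weights and state the positivity of its denominator explicitly.

\section{Setup}
\label{sec:setup}
\textbf{Notation.}
Let $\P$ be a distribution on a finite set $\cX$, and write $\overline{A}=\cX\setminus A$.
The ground truth is $y:\cX\to\cY=\{1,\ldots,k\}$.
The teacher is $\hy:\cX\to\cY\cup\{\varnothing\}$, where $\varnothing$ means that it abstains.
Fix any set $\cX_i$ on which $y$ is constant, and call the constant value $i$.
Split $\cX_i$ into $\Sg$, where $\hy=i$; $T_i$, where $\hy=\varnothing$; and the remainder $\Sb$.
Put $S_i=\Sg\cup\Sb$ and $\alpha=\P(\Sb|S_i)$, and assume as in LSV that $0<\alpha<\frac12$.
When we condition on one of these sets, it is assumed to have positive probability.

\medskip\noindent\textbf{Problem Setup.}
The student $f$ belongs to a class $\cF$ of functions $\cX\to\cY$.
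Write $\err(f,g|A)=\P(f\ne g|A)$.
The task is to bound the true errors $\err(f,y|S_i)$ and $\err(f,y|T_i)$ in terms of the weak error $\err(f,\hy|S_i)$.

\subsection{Definitions}
Each point $x$ has a neighborhood $\cN(x)\subset\cX$, the neighbor relation is symmetric, and $\cN(U)=\bigcup_{x\in U}\cN(x)$.
Throughout, expansion constants are positive and $q,\eta\ge0$.

\begin{definition}[Robust points]
Let $r(f,x)$ be the probability that $f(x')\ne f(x)$ for $x'\sim\P(\cdot|\cN(x))$, with any value allowed if $\P(\cN(x))=0$.
The $\eta$-robust points of $f$ form the set $R_\eta(f)=\{x:r(f,x)\le\eta\}$.
\end{definition}

\begin{definition}[Expansion]
\label{def:exp}
A family $\cM$ of subsets of $B$ has $(c,q)$-expansion on $(A,B)$ if $\P(\cN(U)|A)>c\,\P(U|B)$ whenever $U\in\cM$ and $\P(U|B)>q$.
\end{definition}

Once $f$ and $\eta$ are fixed, we write $R=R_\eta(f)$ and
\[
\eps=\err(f,\hy|S_i),\qquad
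\delta=\P(\{f\ne\hy\}\cup\overline{R}\,|S_i),\qquad
\rho_S=\P(\overline{R}|S_i),\qquad
\rho_T=\P(\overline{R}|T_i).
\]

\section{Error Bounds for the Student}
\label{sec:bounds}
We first state the bounds for $\eta=0$ and then pass to general $\eta$.
In both cases, the sets required to expand are the robust mistakes and the robust correct points of the students:
\begin{align*}
\cM_\eta(B,\cF)&=\bigl\{B\cap R_\eta(f)\cap\{f\ne y\}:f\in\cF\bigr\},\\
\cM'_\eta(B,\cF)&=\bigl\{B\cap R_\eta(f)\cap\{f=y\}:f\in\cF\bigr\}.
\end{align*}

\subsection{Adversarially Robust Students}
In this subsection $\eta=0$.

\paragraph{Pseudolabel Correction.}
A robust correct prediction spreads to neighboring points.
If the teacher mislabels enough of these neighbors, the student must correct many pseudolabels.

\begin{theorem}[Pseudolabel correction]
\label{thm:plc}
Let $\cM'_\eta(\Sg,\cF)$ have $(c,q)$-expansion on $(\Sb,\Sg)$, with $c\le1$ and $q<\frac34(1-2\alpha)$.
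Every $f\in\cF$ with $\delta\le(1-\alpha+3c\alpha)/4$ satisfies
\[
\err(f,y|S_i)\le\eps+\alpha\left(1-\frac32c\right).
\]
\end{theorem}

Theorem 4.1 of LSV has the additional term $\frac{2\alpha}{1-2\alpha}\rho_S$ on the right.
That term is not needed, because the hypothesis on $\delta$ already accounts for the non-robust points.

\paragraph{Coverage Expansion.}
Robust mistakes on $T_i$ spread to $\Sg$, and robust correct predictions on $T_i$ spread to $\Sb$.
Both force the student to disagree with the teacher.

\begin{theorem}[Coverage expansion]
\label{thm:cov}
Let $\cM_\eta(T_i,\cF)$ have $(c,q)$-expansion on $(\Sg,T_i)$ and let $\cM'_\eta(T_i,\cF)$ have $(c,q)$-expansion on $(\Sb,T_i)$, with $c\le1$.
Every $f\in\cF$ with $\eps+\rho_T<c(1-q-\alpha)$ satisfies
\[
\err(f,y|T_i)\le\left(1+\frac{\alpha}{1-2\alpha}\right)\rho_T+\max\left(q,\frac{\eps-c\alpha}{c(1-2\alpha)}\right).
\]
\end{theorem}

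This is Theorem 4.2 of LSV.

\subsection{Students That Are Robust on Average}
When $\eta>0$, a robust point may be labeled differently from an $\eta$ fraction of its neighbors.
Expansion must then survive the loss of that fraction of the edge weight.

\begin{definition}[Robust expansion]
\label{def:robust}
Give each pair of neighbors $x,x'$ the weight $\P(x)\P(x')$, so that the weight between two sets is $w(V,U)=\sum_{x\in U}\P(x)\P(\cN(x)\cap V)$. Let
\[
P_{1-\eta}(U,A)=\min\bigl\{\P(V|A):V\subset\cX,\ w(V,U)\ge(1-\eta)\,w(\cN(U),U)\bigr\}.
\]
Then $(c,q,\eta)$-robust expansion is Definition \ref{def:exp} with $P_{1-\eta}(U,A)$ in place of $\P(\cN(U)|A)$.
\end{definition}

\begin{theorem}[Average-case robustness]
\label{thm:robust}
For every $\eta\ge0$, Theorems \ref{thm:plc} and \ref{thm:cov} remain true when the families are assumed to have $(c,q,\eta)$-robust expansion.
\end{theorem}

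This gives Theorem 4.3 of LSV.
If $\eta>0$ and $\E[r(f,x)|x\in A]\le\gamma$, Markov's inequality gives $\P(\overline{R}|A)\le\gamma/\eta$.
Taking $A=S_i$ or $A=T_i$ yields the versions of the bounds that LSV state in terms of $\gamma$.

\section{Limitations \& Conclusion}
Both error bounds follow from applying expansion to the student's decision regions and solving a linear inequality.
Our claim of simplicity is measured against the proof of LSV, which is the only proof of these statements that we know.
The results concern the population distribution and take expansion as given.
We do not revisit LSV's separate result on estimating expansion from samples (their Theorem 5.1) or their experiments.

\appendix
\section{Proofs of the error bounds}
\label{apdx:proofs}
We prove sharper forms of Theorems \ref{thm:plc} and \ref{thm:cov} for all $\eta$ at once, which also proves Theorem \ref{thm:robust}.
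Say that a family \emph{$(c,q)$-expands} if it has $(c,q,\eta)$-robust expansion, or if $\eta=0$ and it has $(c,q)$-expansion.

Fix $f\in\cF$ and let $C=\{x\in\cX:f(x)=i\}$ be its decision region for the label $i$.
For $B\subset\cX_i$ we have $B\cap R\cap C\in\cM'_\eta(B,\cF)$ and $B\cap R\cap\overline{C}\in\cM_\eta(B,\cF)$.

\begin{lemma}
\label{lem:region}
Let $L$ be $C$ or $\overline{C}$, and let $U=B\cap R\cap L$ belong to a family that $(c,q)$-expands on $(A,B)$.
If $\P(U|B)>q$, then $\P(L|A)\ge c\,\P(U|B)$.
\end{lemma}
\begin{proof}
A point $x\in U$ is robust, and $f$ differs from $f(x)$ everywhere outside $L$.
So $\P(\cN(x)\cap L)\ge(1-\eta)\P(\cN(x))$.
Multiplying by $\P(x)$ and summing over $U$ gives $w(L,U)\ge(1-\eta)\,w(\cN(U),U)$.
Thus $L$ is feasible in Definition \ref{def:robust}, and $\P(L|A)\ge P_{1-\eta}(U,A)$.
If $\eta=0$, the first inequality says that $\cN(U)\setminus L$ has probability zero, so also $\P(L|A)\ge\P(\cN(U)|A)$.
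Now apply expansion to $U$.
\end{proof}

Let $a=\P(\overline{C}|\Sg)$ and $b=\P(C|\Sb)$.
The student and the teacher disagree on $\Sg\cap\overline{C}$ and on $\Sb\cap C$, so
\begin{equation}
\label{eq:weak}
\eps\ge(1-\alpha)a+\alpha b,
\end{equation}
and therefore
\begin{equation}
\label{eq:true}
\err(f,y|S_i)=(1-\alpha)a+\alpha(1-b)\le\eps+\alpha-2\alpha b.
\end{equation}

\subsection{Pseudolabel correction}
\begin{theorem}
\label{thm:plc-sharp}
Suppose $\cM'_\eta(\Sg,\cF)$ $(c,q)$-expands on $(\Sb,\Sg)$ and $\kappa:=1-\alpha-c\alpha>0$.
If $\delta\le1-q-\alpha$, then
\[
\err(f,y|S_i)\le\eps+\alpha-\frac{2c\alpha}{\kappa}(1-\alpha-\delta).
\]
\end{theorem}
\begin{proof}
Let $v=\P(R\cap C|\Sg)$.
The event defining $\delta$ contains $\Sg\setminus(R\cap C)$ and $\Sb\cap C$, so $\delta\ge(1-\alpha)(1-v)+\alpha b$. Hence
\begin{equation}
\label{eq:key}
(1-\alpha)v-\alpha b\ \ge\ 1-\alpha-\delta\ \ge\ q.
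\end{equation}
If $v>0$, then $v>(1-\alpha)v\ge q$, and Lemma \ref{lem:region} with $L=C$ gives $b\ge cv$.
This is trivially true for $v=0$ as well.
Substituting it into \eqref{eq:key} gives $\kappa v\ge1-\alpha-\delta$.
So $b\ge cv\ge c(1-\alpha-\delta)/\kappa$, and \eqref{eq:true} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plc}, for all $\eta$]
Since $c\le1$, we have $\kappa\ge1-2\alpha>0$.
The hypotheses give $1-\alpha-\delta\ge\frac34\kappa>q$.
So Theorem \ref{thm:plc-sharp} applies, and the term it subtracts is at least $\frac32c\alpha$.
\end{proof}

\subsection{Coverage expansion}
\begin{theorem}
\label{thm:cov-sharp}
Suppose $\cM_\eta(T_i,\cF)$ $(c_1,q)$-expands on $(\Sg,T_i)$, $\cM'_\eta(T_i,\cF)$ $(c_2,q)$-expands on $(\Sb,T_i)$, and $\lambda:=c_1(1-\alpha)-c_2\alpha>0$.
If $\eps<c_1(1-\alpha)(1-\rho_T-q)$, then
\[
\err(f,y|T_i)\le\left(1+\frac{c_2\alpha}{\lambda}\right)\rho_T+\max\left(q,\frac{\eps-c_2\alpha}{\lambda}\right).
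\]
\end{theorem}
\begin{proof}
Let $u=\P(R\cap\overline{C}|T_i)$ and $v=\P(R\cap C|T_i)$.
Then $u+v=1-\rho_T$ and $\err(f,y|T_i)\le\rho_T+u$, so we may assume $u>q$.
Lemma \ref{lem:region} with $L=\overline{C}$ gives $a\ge c_1u$.
By \eqref{eq:weak} and the hypothesis,
\begin{equation}
\label{eq:one-sided}
u\le\frac{\eps}{c_1(1-\alpha)}<u+v-q.
\end{equation}
Thus $v>q$, and Lemma \ref{lem:region} with $L=C$ gives $b\ge c_2v$.
By \eqref{eq:weak} again,
\[
\eps\ge c_1(1-\alpha)u+c_2\alpha v=\lambda u+c_2\alpha(1-\rho_T).
\]
Solving for $u$ and adding $\rho_T$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}, for all $\eta$]
If $c_1\le1$ and $\eps+\rho_T<c_1(1-q-\alpha)$, then
\begin{equation}
\label{eq:hyp}
\eps+c_1(1-\alpha)\rho_T\le\eps+\rho_T<c_1(1-q-\alpha)\le c_1(1-\alpha)(1-q),
\end{equation}
which is the condition on $\eps$ in Theorem \ref{thm:cov-sharp}.
Take $c_1=c_2=c$, so that $\lambda=c(1-2\alpha)>0$.
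\end{proof}

\section{Comparisons with the original bounds}
\label{apdx:compare}
The proofs above do not depend on this appendix.
When quoting LSV we take $f\in\cF$, read the misprint $\err(g,\hy|S_i)$ as $\eps$, and restore the complement on $R_\eta(f)$ that appears in the proof of their Theorem B.2 but is missing from its statement.

\subsection{Recovering the remaining forms}
\paragraph{LSV's Theorem B.1.}
Put $c'=c/(1-\alpha+c\alpha)$.
Then $1-2c'\alpha=\kappa/(1-\alpha+c\alpha)$ has the sign of $\kappa$, and $c/\kappa=c'/(1-2c'\alpha)$.
Using $\delta\le\eps+\rho_S$ in Theorem \ref{thm:plc-sharp} gives their bound under their hypotheses:
\begin{equation}
\label{eq:B1}
\err(f,y|S_i)\le\eps+\alpha-\frac{2c\alpha}{\kappa}(1-\alpha-\eps-\rho_S)
=\frac{\eps-\alpha(2c'-1)+2c'\alpha\rho_S}{1-2c'\alpha}.
\end{equation}

\paragraph{LSV's Corollary B.1.}
The extra hypothesis there, $\eps\le c\alpha\Delta+(1-\alpha)(1-\Delta)$, says that $1-\alpha-\eps\ge\kappa\Delta$.
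For $c\le1$ we have $c/\kappa\le1/(1-2\alpha)$, so \eqref{eq:B1} gives
\[
\err(f,y|S_i)\le\frac{2\alpha}{1-2\alpha}\rho_S+\eps+\alpha(1-2c\Delta).
\]

\paragraph{LSV's Theorems B.2 and B.3.}
Let $\underline{c}=\min(c_1,c_2)$ and $\bar c=\max(c_1,c_2)$.
Their Theorem B.2 assumes $\eps+\rho_T<c_1(1-q-\alpha)$, which for $c_1\le1$ implies our condition by \eqref{eq:hyp}.
Its conclusion is that of Theorem \ref{thm:cov-sharp} with $\alpha/(\underline{c}/\bar c-2\alpha)$ in place of $c_2\alpha/\lambda$.
When their denominator is positive, $\lambda\ge\underline{c}-2\alpha\bar c>0$ and $c_2\le\bar c$, so our coefficient is no larger.

Their Theorem B.3 assumes only the expansion of $\cM_\eta(T_i,\cF)$ and concludes
\[
\err(f,y|T_i)\le\rho_T+\max\left(q,\frac{\eps}{c_1(1-\alpha)}\right).
\]
This is the proof of Theorem \ref{thm:cov-sharp} stopped at the first inequality in \eqref{eq:one-sided}.

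\paragraph{LSV's Theorems C.2 and C.3.}
These adapt Theorem A.2 of \citet{wei}.
They assume that $\cM_\eta(\Sb,\cF)$ $(c,q)$-expands on $(\Sg,\Sb)$, that $\mu:=c(1-\alpha)-\alpha>0$, and that $\delta\le\alpha+q\mu$.
Let $u=\P(R\cap\overline{C}|\Sb)$.
The event defining $\delta$ contains $\Sg\cap\overline{C}$ and $\Sb\setminus(R\cap\overline{C})$, so $\delta\ge(1-\alpha)a+\alpha(1-u)$.
If $u>q$, Lemma \ref{lem:region} gives $a\ge cu$ and hence $\delta\ge\alpha+u\mu$, a contradiction.
So $u\le q$ and $\alpha b\ge\alpha(1-q)-\rho_S$.
Then \eqref{eq:true} gives their conclusion, $\err(f,y|S_i)\le2(q\alpha+\rho_S)+\eps-\alpha$.

\subsection{Note on the parameter ranges}
\label{apdx:ranges}
LSV use $c\le1$ in deriving their Theorem 4.1 and $c_1\le1$ in Case 3 of their coverage proof, and they treat denominators as positive.
We check that these conditions cannot simply be omitted.

The first two examples have two labels, $\cF=\{f\}$, and $\eta=0$.
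Points named $g$, $h$, and $t$ lie in $\Sg$, $\Sb$, and $T_i$, respectively, and have positive mass.
A subscript $+$ or $-$ records whether $f$ is right or wrong at the point.
The points are divided into blocks, and $\cN(x)$ is the block containing $x$.

\paragraph{Pseudolabel correction.}
Take the blocks $\{g_-,t_+\}$ and $\{h_-\}$, and $q=0$.
The family $\cM'_0(\Sg,\cF)$ contains only the empty set, so it expands for every $c$.
Here $\eps=\delta=\rho_S=1-\alpha$, and the true error on $S_i$ is $1$.
For large $c$, the printed hypotheses of LSV's Theorem 4.1 hold and its bound is negative.
For $\kappa<0$, those of their Theorem B.1 hold and its bound is $1+2c\alpha(1-\alpha)/\kappa<1$.

\paragraph{Coverage expansion.}
Take $\alpha=q=0.1$, $c=2$, and the blocks $\{g_-,t_-\}$, $\{g_+,t'_-\}$, $\{h_-\}$, $\{t_+\}$.
Give $g_-,g_+$ the masses $0.81,0.19$ within $\Sg$, and give $t_-,t'_-,t_+$ the masses $0.4,0.5,0.1$ within $T_i$.
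The robust mistake set $\{t_-\}$ expands because $0.81>2\cdot0.4$.
The robust correct set $\{t_+\}$ has mass $q$, so it need not expand.
Also $\eps+\rho_T=0.729+0.5<1.6=c(1-q-\alpha)$.
The bound in LSV's Theorem 4.2 equals $0.893125$, but the true error on $T_i$ is $0.9$.

\paragraph{Unequal expansion constants.}
Take any instance of LSV's Theorem B.2 with $c_1=c_2$ and $\rho_T>0$.
Lowering $c_2$ preserves the hypotheses.
As $c_2$ approaches $2\alpha c_1$ from below, the printed bound tends to $-\infty$.
So that statement needs its denominator $\underline{c}/\bar c-2\alpha$ to be positive, whereas Theorem \ref{thm:cov-sharp} needs only $\lambda>0$.

\end{document}
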